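# A LIKELIHOOD FOR GWAS SUMMARY STATISTICS WITH UNIFORM ERROR $1/n$ FOR EXPONENTIALLY MANY NORMAL COVARIATES

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian analyses of summary statistics from genome-wide association studies often use the "Regression with Summary Statistics" (RSS) likelihood. Its derivation keeps the number of SNPs $p$ fixed, compares it with an asymptotic density, and leaves an error of the order of the largest squared marginal correlation. We give a likelihood whose guarantee has none of these three limitations. We assume normal genotypes and errors, a known, well-conditioned genotype covariance matrix with decaying correlations, and a reported phenotypic sum of squares. For $p\le e^{cn}$, with probability at least $1-e^{-cn}$, our log-likelihood ratios are within $O(1/n)$ of the exact log-likelihood ratios of the summary data. The bound is free of $p$ and holds simultaneously for all effect vectors with heritability bounded away from one, whether sparse or polygenic. Posterior probabilities and Bayes factors therefore have relative error $O(1/n)$ under every prior on this set. In the same setting, RSS can have a nonvanishing error even when all marginal correlations tend to zero. For sub-Gaussian genotypes, which may be discrete, we prove a weaker posterior guarantee that is useful when heritability is $o(n^{-1/2})$.

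**Key words and phrases.** Summary statistics; Bayesian regression; genome-wide association study; saddlepoint approximation; matrix completion; Wishart distribution.

## 1. Introduction

Let a phenotype vector $y\in\mathbb R^n$ and an $n\times p$ genotype matrix $X$ satisfy

$$y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\tau^{-1}I_n),\tag{1.1}$$

with $\varepsilon$ independent of $X$. The rows $x_i$ of $X$ are independent draws from a population, centered and scaled so that their covariance is the linkage disequilibrium (LD) correlation matrix $R=(r_{jk})$. A genome-wide association study (GWAS) typically releases, for each column $X_j$, the equivalent of

$$\hat\beta_j=\frac{X_j^\top y}{X_j^\top X_j},\qquad \hat s_j^2=\frac{y^\top y}{nX_j^\top X_j}.\tag{1.2}$$

We write $T$ for these statistics together with the single number $y^\top y$. Our question is: *how accurately can the likelihood of $T$ be written down when $p$ far exceeds $n$?*

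Zhu and Stephens (2017) proposed the RSS likelihood $L_{\rm rss}(\beta)=\mathcal N(\hat\beta;\hat SR\hat S^{-1}\beta,\hat SR\hat S)$, where $\hat S={\rm diag}(\hat s_1,\dots,\hat s_p)$ and, in practice, $R$ is estimated. Their main theoretical result (their Propositions 2.2 and 2.3) says that $\hat\beta$ is asymptotically normal for fixed $p$, and that the population version of $\log L_{\rm rss}$ is within $O_p(\max_jc_j^2)$ of that normal log density. Here $c_j$ is the correlation of SNP $j$ with the phenotype. The comparison is made at one $\beta$ at a time, and does not cover the exact density or the estimation of $\hat S$. A posterior, however, integrates the likelihood over all $\beta$, and their application has about a million SNPs.

Later theory has treated particular estimators with growing $p$ [Jiang et al. (2023), Xue and Zhao (2023)] and the variance added by a reference panel [Frostig and Heller (2022)]. The closest results we know for likelihoods concern the saddlepoint approximation. Its error is $O(1/n)$ in fixed dimension [Daniels (1954), Goodman (2022)]. In growing dimension, Tang and Reid (2021) obtained $O(p^4/n)$, or $O(p^3/n)$ under further conditions, and Katsevich (2025) obtained $O(p^2/n)$. Related higher-order Laplace expansions approach, but do not reach, $p\asymp n$ [Katsevich and Katsevich (2026)]. These results cover broad classes of distributions, but are uninformative when $p\ge n$.

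Here we prove that, for normal genotypes with known, well-conditioned and decaying LD, a saddlepoint likelihood has error $O(1/n)$ in all likelihood ratios for $p$ up to $e^{cn}$ (Theorem 2.1). The only restriction on the effects is that heritability stays away from one. Normality is a stronger assumption than the moment conditions of Zhu and Stephens. Section 3.2 shows that the conclusion fails for general genotype distributions, and proves what remains true for sub-Gaussian ones.

## 2. A completed likelihood for summary data

For a vector $w$, let $\|w\|$ be its Euclidean norm, $\|w\|_s$ its $\ell^s$ norm and $D_w$ the diagonal matrix with entries $w$. For a matrix $A$, let ${\rm dg}(A)$ be the vector of its diagonal entries. We write $\|A\|$, $\|A\|_F$, $\|A\|_*$ and $\|A\|_\infty$ for the spectral norm, Frobenius norm, trace norm and largest absolute row sum. Absolute values $|w|,|A|$ and the product $\circ$ act entrywise.

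We assume that $R$ is known and that, for some $\kappa\ge1$,

$$R\succeq\kappa^{-1}I,\qquad \max_j\sum_k\big(|r_{jk}|+|j-k|\,r_{jk}^2\big)\le\kappa.\tag{2.1}$$

The second condition holds for banded LD of fixed bandwidth and for geometrically decaying LD. Put $\theta=(\beta,\tau)$, $v=\sqrt\tau\beta$ and $R_v=(R^{-1}+vv^\top)^{-1}$. Heritability is $h=v^\top Rv/(1+v^\top Rv)$. Fix $h_0\in(0,1)$, and let $\Theta$ and $\mathcal V$ be the sets of $\theta$ and $v$ with $h\le h_0$.

With $m=n-1$, the data $T$ are equivalent to $(\|y\|,u,d)$, where

$$u=X^\top y/\|y\|,\qquad d_j=(\|X_j\|^2-u_j^2)/m .$$

Thus $d$ is the diagonal of the otherwise unobserved matrix $(X^\top X-uu^\top)/m$. We complete this matrix by

$$G_v=\arg\max\big\{\log\det G-{\rm tr}(R_v^{-1}G):\ G\succ0,\ {\rm dg}(G)=d\big\}.\tag{2.2}$$

When all $d_j>0$, the feasible set is nonempty and bounded, and the objective is strictly concave and tends to $-\infty$ at singular matrices. So $G_v$ exists, and is the unique feasible matrix for which $G_v^{-1}-R_v^{-1}$ is diagonal. The *completed likelihood* is defined by

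$$\begin{aligned}\log L_{\rm com}(\theta)={}&\frac n2\log\tau-\frac\tau2\big(\|y\|-u^\top\beta\big)^2\\&+\frac m2\big\{\log\det G_v-{\rm tr}(R_v^{-1}G_v)\big\}-\frac12\log\det(G_v\circ G_v).\end{aligned}\tag{2.3}$$

For normal genotypes, let $L(\theta)$ be the exact likelihood of $T$, that is, the continuous density of $(\|y\|,u,d)$ at the observed value.

**Theorem 2.1.** *There are $c,C,\delta>0$, depending only on $\kappa$ and $h_0$, with the following property. Suppose that $x_i\sim\mathcal N(0,R)$, (2.1) holds, $n\ge C$ and $p\le e^{cn}$. For every true parameter $\theta_0\in\Theta$, the event*

$$\mathcal E(v_0)=\{\|d-{\rm dg}(R_{v_0})\|_\infty\le\delta\}$$

*has probability at least $1-e^{-cn}$, and on this event*

$$\sup_{\theta,\theta'\in\Theta}\left|\log\frac{L(\theta)}{L(\theta')}-\log\frac{L_{\rm com}(\theta)}{L_{\rm com}(\theta')}\right|\le\frac Cn.\tag{2.4}$$

The parameters in (2.4) need not be sparse or close to $\theta_0$, and a single SNP may explain a fixed fraction of the variance. We derive the theorem in Section 2.5. All propositions are proved in Appendix A.

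### 2.1. A closed-form variation

When no single effect is large, (2.2) need only be solved once, at $v=0$. Define

$$H=G_0\circ G_0,\qquad \gamma=\frac{G_0v}{\sqrt{1+v^\top G_0v}},\qquad \mu=H^{-1}(\gamma\circ\gamma).$$

Replacing $G_0$ by $R$ would turn $\gamma$ into the vector of marginal correlations $(c_j)$.

**Proposition 2.2.** *In the setting of Theorem 2.1, on $\mathcal E(v_0)$ and uniformly over $\theta\in\Theta$ with $n\|\gamma\|_6^6\le1$,*

$$\begin{aligned}\log L(\theta)={}&C_T+\frac n2\log\tau-\frac\tau2(\|y\|-u^\top\beta)^2-\frac m2\log(1+v^\top G_0v)-\frac m4\mu^\top H\mu\\&+{\rm tr}\big\{(G_0\circ H^{-1})(\gamma\gamma^\top-G_0D_\mu G_0)\big\}+O\big(n^{-1}+n\|\gamma\|_6^6\big),\end{aligned}$$

*where $C_T$ does not depend on $\theta$.*

Since $\|\gamma\|$ is bounded, the error is still $O(1/n)$ for a polygenic trait with $\|\gamma\|_\infty=O(n^{-1/2})$.

### 2.2. Intuition

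The log-likelihood of the individual-level data is, up to a constant,

$$\log L_{\rm full}(\theta)=\frac n2\log\tau-\frac\tau2(\|y\|-u^\top\beta)^2-\frac12v^\top(X^\top X-uu^\top)v.\tag{2.5}$$

Only the last term is missing from $T$. A common remedy is to substitute one fixed estimate of $X^\top X$ [e.g., Zou et al. (2022)]. The exact likelihood instead averages over the missing matrix, and the matrices that dominate this average change with $\theta$. Problem (2.2) locates them, and the last determinant in (2.3) accounts for fluctuations around them.

As an approximation to the *density* of $d$, the saddlepoint formula is poor when $p\gg n$. Already for $R=I$ and $v=0$, Stirling's formula gives a logarithmic error of order $p/n$. But changing $\theta$ perturbs $R_v^{-1}$ by a matrix of rank at most two, and we show that such a perturbation changes the error by only $O(1/n)$.

### 2.3. Connection with the RSS likelihood

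Once $p$ grows, small marginal correlations no longer justify RSS.

**Proposition 2.3.** *Let $x_i\sim\mathcal N(0,I_p)$, let $n,p\to\infty$, and fix $h\in(0,1)$. Set $\beta_j=\sqrt{h/p}$ and $\beta_j'=(\sqrt h+n^{-1/2})/\sqrt p$ for all $j$, with $\tau,\tau'$ chosen to give unit phenotypic variance. Then $\max_jc_j^2\to0$, but under $\theta$*

$$\log\frac{L_{\rm rss}(\beta')}{L_{\rm rss}(\beta)}-\log\frac{L(\theta')}{L(\theta)}$$

*does not tend to zero in probability.*

### 2.4. Connection with previous work

Formula (2.3) applies the saddlepoint method of Daniels (1954) to $d$, and (2.2) is a covariance selection problem in the sense of Dempster (1972). Goodman (2022) separates an exact tilting step from an approximation step and differentiates the error in the parameter, as we do. Our contribution is an error bound that is free of the dimension.

The proof uses several established ideas. We represent the diagonal of a Wishart matrix as a mixture of independent noncentral chi-squares, as in Royen (2014). Conditioning on this diagonal gives a spin model on a product of spheres. For such models, Kupiainen (1980) established expansions in the inverse spin dimension on lattices, and Bauerschmidt and Bodineau (2019) used Gaussian splitting to obtain log-concavity at high temperature. Combining concentration with integration by parts is standard for matrix models [e.g., Guionnet and Maurel-Segala (2007)].

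### 2.5. Derivation

Let $g(\cdot\,;G)$ be the continuous density of ${\rm dg}(W^\top W)/m$, where $W$ has $m$ independent $\mathcal N(0,G)$ rows. For a correlation matrix $G$, put

$$\Psi(G)=\log g(\mathbf 1;G)+\tfrac12\log\det(G\circ G).$$

Write $\bar G_v=D_d^{-1/2}G_vD_d^{-1/2}$. The first step is exact.

**Proposition 2.4.** *For normal genotypes, $\log L(\theta)-\log L_{\rm com}(\theta)-\Psi(\bar G_v)$ does not depend on $\theta$.*

Let $H_t(G)$ be $G\circ G$ with its off-diagonal entries multiplied by $t$. For $M\ge1$, call a symmetric matrix $G$ *$M$-regular* if

$$G\succeq M^{-1}I,\qquad \big\||G|\big\|\le M,\qquad \sup_{0\le t\le1}\|H_t(G)^{-1}\|_\infty\le M.$$

The second step is deterministic.

**Proposition 2.5.** *Assume (2.1). There are $\delta\in(0,1)$ and $M$, depending only on $\kappa,h_0$, such that the following holds if $\|d-{\rm dg}(R_{v_0})\|_\infty\le\delta$ for some $v_0\in\mathcal V$. For every $v\in\mathcal V$, the path $G(t)=G_{\sqrt t\,v}$, $0\le t\le1$, is smooth, consists of $M$-regular matrices and satisfies $\|\dot G(t)\|_*\le M\|v\|^2$.*

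The third step is the main estimate.

**Proposition 2.6.** *For each $M$ there are $c,C>0$ such that, if $m\ge C$ and $p\le e^{cm}$, every smooth path of $M$-regular correlation matrices satisfies*

$$|\Psi(G(1))-\Psi(G(0))|\le\frac Cm\int_0^1\|\dot G(t)\|_*\,dt+e^{-cm}.$$

*Proof of Theorem 2.1.* Under $\theta_0$ we have $md_j/(R_{v_0})_{jj}\sim\chi_m^2$ (Section A.1), and $(R_{v_0})_{jj}\le1$. So $\mathcal E(v_0)$ fails with probability at most $2pe^{-m\delta^2/8}$. On this event Proposition 2.5 applies, and $d_j\in[M^{-1},M]$. Since $H_t(\bar G_v)=D_d^{-1}H_t(G_v)D_d^{-1}$, the rescaled path is $M^3$-regular. Its length in trace norm is bounded, because $\|v\|^2\le\kappa h_0/(1-h_0)$. Proposition 2.6 gives $|\Psi(\bar G_v)-\Psi(\bar G_0)|\le C/m$ for all $v\in\mathcal V$, and Proposition 2.4 gives (2.4). ∎

## 3. Bayesian inference with the completed likelihood

For a proper prior $\Pi$, let $\Pi_{\rm com}$ be the probability measure proportional to $L_{\rm com}\,d\Pi$. If some $d_j=0$, set $\Pi_{\rm com}=\Pi$.

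### 3.1. Normal genotypes

**Corollary 3.1.** *In the setting of Theorem 2.1, on $\mathcal E(v_0)$,*

$$e^{-C/n}\,\Pi(A\mid T)\le\Pi_{\rm com}(A)\le e^{C/n}\,\Pi(A\mid T)$$

*simultaneously for all priors $\Pi$ on $\Theta$ and all measurable $A$. The Bayes factor between any two priors on $\Theta$ is also correct within a factor $e^{C/n}$.*

*Proof.* By (2.4), the supremum of $L_{\rm com}/L$ over $\Theta$ is at most $e^{C/n}$ times its infimum. Each quantity in the statement is a ratio of two integrals of the likelihood. ∎

The bound is multiplicative, so it also applies to the very small inclusion probabilities of most SNPs. It does not require the prior to be well specified.

### 3.2. Other genotype distributions

No function of $(\theta,T,R)$ can satisfy (2.4) for all bounded genotype distributions. To see this, take independent random signs $a_1,a_2,a_3$ and the two distributions of

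$$x=\big(a_1,\ a_2,\ a_3(a_1\pm a_2)/\sqrt2\big).$$

Both have $R=I$, and $\|X_3\|^2=n\pm X_1^\top X_2$. Take $\tau=1$. The full-data log-likelihood ratio of $\beta=(s,s,0)$ against $0$ is

$$\beta^\top X^\top y-ns^2\mp s^2(\|X_3\|^2-n).$$

This is a function of $T$, so it is also the exact ratio for $T$. The two versions differ by a term of order $\sqrt n\,s^2$. Yet under $\beta=0$ the two laws of $T$ merge in total variation. Indeed, the column norms have the same law, and the conditional law of $(X^\top y,y^\top y)$ given $X$ approaches the one with $X^\top X=nI$.

When $\sqrt n\,h$ is small, as for a small genomic region, the completed likelihood remains valid without normal genotypes.

**Proposition 3.2.** *Assume (1.1), (2.1) and ${\rm E}\exp\{(w^\top x_i)^2/\kappa\}\le2$ for all unit vectors $w$. Draw $\theta$ from a prior $\Pi$ supported on $\{h\le\bar h\}$. There are $c,C>0$, depending only on $\kappa$, such that for $p\le e^{cn}$*

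$${\rm E}\,\big\|\Pi_{\rm com}-\Pi(\cdot\mid T)\big\|_{\rm TV}\le{\rm E}\,\big\|\Pi_{\rm com}-\Pi(\cdot\mid X,y)\big\|_{\rm TV}\le C\big(\sqrt n\,\bar h+e^{-cn}\big).$$

## 4. Discussion

Under normal genotypes and (2.1), the likelihood of GWAS summary data can be recovered to order $1/n$, with exponentially many SNPs and without a small-effects assumption. The result accounts for the randomness of the standard errors, because they are part of $T$.

Several limitations remain. We treat $R$ and the population scales of the genotypes as known, so reference panel error is not covered. Neither are population stratification or differing samples across SNPs. The constants deteriorate as LD approaches singularity, and we have not assessed them numerically. For discrete genotypes and heritability of order one, we have no counterpart of Theorem 2.1.

## Appendix A: Proofs

Constants $c,C$ may change between occurrences and never depend on $n$ or $p$. Auxiliary notation is local to each subsection.

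### A.1. Proof of Proposition 2.4

Let $\sigma_y^2=(1+v^\top Rv)/\tau$. Given $y$, the rows of $X$ are independent $\mathcal N(y_iR\beta/\sigma_y^2,R_v)$. Multiply $X$ on the left by an orthogonal matrix with first row $y^\top/\|y\|$. The first row becomes $u^\top$. The remaining rows form a matrix $W$ with independent $\mathcal N(0,R_v)$ rows, independent of $(y,u)$, and $d={\rm dg}(W^\top W)/m$.

Up to terms free of $\theta$, the log density of $(\|y\|,u)$ is

$$-n\log\sigma_y-\tfrac12\log\det R_v-\tfrac\tau2(\|y\|-u^\top\beta)^2,$$

because its quadratic part is that of the joint density of $(y_i,x_i)$ at $(\|y\|,u)$. Since $\det R_v=\det R/(\tau\sigma_y^2)$,

$$\log L={\rm const}+\tfrac n2\log\tau-\tfrac\tau2(\|y\|-u^\top\beta)^2+\tfrac m2\log\det R_v+\log g(d;R_v).$$

The matrix $G_v^{-1}-R_v^{-1}$ is diagonal, so the ratio of the densities of $W$ under $R_v$ and $G_v$ depends only on its column norms. Therefore

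$$\log g(d;R_v)=\log g(d;G_v)+\tfrac m2\big\{\log\det G_v-\log\det R_v+p-{\rm tr}(R_v^{-1}G_v)\big\}.$$

Finally, $g(d;G_v)=g(\mathbf 1;\bar G_v)/\prod_jd_j$ and $\det(G_v\circ G_v)=\det(\bar G_v\circ\bar G_v)\prod_jd_j^2$. Substitution gives the result. ∎

### A.2. Proof of Proposition 2.5

Here "regular" means $M$-regular for some $M$ depending only on $\kappa,h_0$. For $G\succ0$ we have $H_t(G)\succeq\lambda_{\min}(G)^2I$, since $G\circ G$ is a principal submatrix of $G\otimes G$. For symmetric $B,B'$, row $j$ of $H_t(B')-H_t(B)$ has $\ell^1$ norm at most

$$\|B+B'\|\,\|(B'-B)e_j\|.\tag{A.1}$$

We use two consequences.

**(P1)** *If $B$ is regular, $B'\succeq cI$ and $\|B'-B\|_F\le C$, then $B'$ is regular.*

Indeed, $\||B'|\|\le\||B|\|+C$. By (A.1), $H_t(B')-H_t(B)$ is bounded from $\ell^\infty$ to $\ell^2$. As $H_t(B')^{-1}$ is bounded on $\ell^2$, the identity

$$H_t(B')^{-1}=H_t(B)^{-1}-H_t(B')^{-1}\{H_t(B')-H_t(B)\}H_t(B)^{-1}$$

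bounds it on $\ell^\infty$.

**(P2)** *If $B$ is regular and $\epsilon=\|d'-{\rm dg}(B)\|_\infty$ is below a small constant, there is $\lambda$ with $\|\lambda\|_\infty\le C\epsilon$ such that $B(\lambda)=(B^{-1}+D_\lambda)^{-1}$ is regular, has diagonal $d'$ and satisfies $\|B(\lambda)-B\|\le C\epsilon$.*

For small $\|\lambda\|_\infty$, the Neumann series gives $\||B(\lambda)-B|\|\le C\|\lambda\|_\infty$. By (A.1), $\|H_t(B(\lambda))-H_t(B)\|_\infty\le C\|\lambda\|_\infty$, so $B(\lambda)$ is regular. The map

$$\lambda\mapsto\lambda+(B\circ B)^{-1}\{{\rm dg}\,B(\lambda)-d'\}$$

has derivative $I-(B\circ B)^{-1}(B(\lambda)\circ B(\lambda))$. It is thus a $\frac12$-contraction on a fixed small $\ell^\infty$ ball, and it moves $0$ by at most $C\epsilon$. Its fixed point proves (P2).

*Regularity of $R$.* Let $J={\rm diag}(1,\dots,p)$ and $A=H_t(R)$. By (2.1), $\||R|\|\le\kappa$ and $\|JA-AJ\|\le\kappa$. Since $\|A^{-1}\|\le\kappa^2$, it follows that $\|JA^{-1}-A^{-1}J\|\le\kappa^5$. Hence $\sum_k\{1+(j-k)^2\}(A^{-1})_{jk}^2\le C$, and Cauchy–Schwarz gives $\|A^{-1}\|_\infty\le C$.

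*Regularity of $G_v$.* The matrix $R_{v_0}\succeq(1-h_0)R$ is a bounded rank-one perturbation of $R$, so it is regular by (P1). Also $v_0^\top R_{v_0}v_0\le h_0$. For small $\delta$, (P2) shows that $G_{v_0}$ is regular and $v_0^\top G_{v_0}v_0\le h_1:=(1+h_0)/2$.

Let $\zeta_i>0$ be the eigenvalues of $G_{v_0}^{-1}G_v$. The matrix $G_v^{-1}-G_{v_0}^{-1}$ equals $vv^\top-v_0v_0^\top$ plus a diagonal matrix, while $G_{v_0}-G_v$ has zero diagonal. Thus

$$\begin{aligned}\sum_i\frac{(\zeta_i-1)^2}{\zeta_i}&={\rm tr}\{(G_v^{-1}-G_{v_0}^{-1})(G_{v_0}-G_v)\}\\&\le v^\top G_{v_0}v+v_0^\top G_vv_0\le C+h_1\max_i\zeta_i.\end{aligned}$$

The left side is at least $\max_i\zeta_i-2$ and $h_1<1$, so $\max_i\zeta_i\le C$. The same inequality then gives $\min_i\zeta_i\ge c$ and $\|G_v-G_{v_0}\|_F\le C$. By (P1), $G_v$ is regular.

*The path.* Write $G(t)^{-1}=R^{-1}+tvv^\top+D_{\lambda(t)}$. The constraint ${\rm dg}\,G(t)=d$ has invertible Jacobian $-G\circ G$ in $\lambda$, so the path is smooth, with

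$$\dot G=-G(vv^\top+D_{\dot\lambda})G,\qquad\dot\lambda=-(G\circ G)^{-1}(Gv\circ Gv).$$

By symmetry $(G\circ G)^{-1}$ is also bounded on $\ell^1$. Hence $\|\dot\lambda\|_1\le C\|v\|^2$ and $\|\dot G\|_*\le C\|v\|^2$. ∎

### A.3. Proof of Proposition 2.6

Constants here depend only on $M$, and $m$ is large. For an $M$-regular correlation matrix $G$, put

$$\nu=\frac1{2M},\quad P=G-\nu I,\quad q_*=1-\nu,\quad a=\frac1{1-q_*^2},\quad H=G\circ G.$$

Then $P\succ0$, $P^{-1}\succeq2\nu I$, $P_{jj}=q_*$, $\||P|\|\le M$, and

$$I+a\,P\circ P=aH.\tag{A.2}$$

**Step 1: a log-concave measure.** Let $\Phi$ have $m$ independent $\mathcal N(0,P/m)$ rows. Denote its columns by $\phi_j$, and put $Q=\Phi^\top\Phi$ and $q_j=Q_{jj}$. Adding independent $\mathcal N(0,\nu/m)$ noise to each entry of $\Phi$ gives the law of $W/\sqrt m$. The noncentral chi-square density therefore yields

$$g(\mathbf 1;G)=k^p\,{\rm E}\exp\Big\{-\frac m2\sum_jV(q_j)\Big\},\qquad V(q)=\frac q\nu-\frac2m\log f(q),\tag{A.3}$$

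where $k$ depends only on $m,\nu$, and $f(q)={}_0F_1(;m/2;m^2q/4\nu^2)$.

The function $f$ solves $qf''+\frac m2f'=\frac{m^2}{4\nu^2}f$. The product formula for Bessel functions gives $f(q)=\prod_i(1+q/\zeta_i)$ with all $\zeta_i>0$ [Watson (1944), Chapter XV]. Hence $\alpha=\frac2mf'/f=\frac2m\sum_i(q+\zeta_i)^{-1}$ is positive and decreasing, and

$$|\alpha^{(i)}(q)|\le i!\,\alpha(q)/q^i,\qquad q\alpha^2+\alpha+\tfrac2mq\alpha'=\nu^{-2}.\tag{A.4}$$

It follows that $\alpha\le2\nu^{-2}$. Since $V'=\nu^{-1}-\alpha$, the function $V$ is convex and its first four derivatives are bounded on $[q_*/2,\infty)$. At $q_*$, (A.4) gives $\alpha=\nu^{-1}+O(1/m)$. Differentiating it gives $\alpha^2+(2q_*\alpha+1)\alpha'=O(1/m)$. Thus

$$V'(q_*)=O(1/m),\qquad V''(q_*)=a+O(1/m).\tag{A.5}$$

Choose a small constant $b\in(0,q_*/4)$. Define $U=V$ on $[q_*-b,\infty)$ and $U''=\chi V''$ on $[0,\infty)$, where $\chi$ is a fixed smooth cutoff rising from $0$ to $1$ on $[q_*-2b,q_*-b]$. Then $U$ is convex, $U\le V$, and its first four derivatives are bounded. By (A.5), $U'\ge-\nu$ if $b$ is small enough.

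Let $Z(G)={\rm E}\exp\{-\frac m2\sum_jU(q_j)\}$. Let $\langle\cdot\rangle$ denote expectation under the density on $\mathbb R^{m\times p}$ proportional to

$$\exp\Big[-\frac m2\Big\{{\rm tr}(P^{-1}Q)+\sum_jU(q_j)\Big\}\Big].\tag{A.6}$$

The function $U(q)+\nu q$ is convex and nondecreasing, and $P^{-1}-\nu I\succeq\nu I$. So the negative logarithm of (A.6) has Hessian at least $m\nu I$.

**Step 2: concentration and integration by parts.** By Bakry and Émery (1985) and Aida and Stroock (1994), this Hessian bound implies, for smooth $F$ and $s\ge2$,

$$\langle|F-\langle F\rangle|^s\rangle^{1/s}\le C_s\,m^{-1/2}\langle\|\nabla F\|_F^s\rangle^{1/s}.\tag{A.7}$$

It also implies that a 1-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-m\nu t^2/2}$.

Write $F\prec t$ if $\langle|F|^s\rangle^{1/s}\le C_st$ for every $s\ge2$, uniformly in all indices. Such bounds multiply, by Hölder's inequality. They can be summed, or summed in squares, by Minkowski's inequality. Set

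$$\Delta=Q-P,\quad\eta_j=q_j-q_*,\quad\lambda_j=U'(q_j),\quad\lambda_j'=U''(q_j),\quad\xi_j=\lambda_j-a\eta_j,$$

and $\Lambda=D_\lambda$, $\Lambda'=D_{\lambda'}$, $\partial_j=\partial/\partial q_j$. By (A.5), $|\xi_j|\le C(\eta_j^2+1/m)$.

Let $\psi\in\mathbb R^p$ be $\sqrt m$ times the first row of $\Phi$, and let $x=x(q)$ be a vector function of $(q_1,\dots,q_p)$. The density (A.6) is invariant under $\Phi\mapsto O\Phi$ for orthogonal $O$. Hence $\langle\psi^\top x\rangle=0$, and $\psi^\top x\prec t$ implies $\|\Phi x\|\prec t$. Moreover,

$$\|\nabla(\psi^\top x)\|_F\le\sqrt m\,\|x\|+2\Big\{\sum_jq_j(\psi^\top\partial_jx)^2\Big\}^{1/2}.\tag{A.8}$$

Below, $w$ is any deterministic vector of bounded norm. From (A.7) and (A.8), $\psi^\top w\prec1$ and $\|\Phi w\|\prec1$. In particular $q_j\prec1$, and (A.7) gives $Q_{jk}-\langle Q_{jk}\rangle\prec m^{-1/2}$. Put

$$\omega=\max_j|\langle\eta_j\rangle|,\qquad\sigma=\omega+m^{-1/2}.$$

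Then $\eta_j,\lambda_j,\lambda_j'-a\prec\sigma$ and $\xi_j\prec\sigma^2$. Applying (A.7) and (A.8) to $x=\Lambda w$ and $x=(\Lambda'-aI)w$ gives

$$\psi^\top\Lambda w\prec\sigma,\qquad\|\Phi\Lambda w\|\prec\sigma,\qquad\|\Phi(\Lambda'-aI)w\|\prec\sigma.\tag{A.9}$$

Next integrate ${\rm div}_{\phi_j}(F\phi_k)$ by parts against (A.6), multiply by $P_{lj}/m$ and sum over $j$. With $\mathcal D_{lk}=\sum_jP_{lj}\,\phi_k^\top\nabla_{\phi_j}$, this gives

$$\langle F\Delta_{lk}\rangle=-\langle F(P\Lambda Q)_{lk}\rangle+m^{-1}\langle\mathcal D_{lk}F\rangle.\tag{A.10}$$

All test functions below grow polynomially, so there are no boundary terms. We use two forms of (A.10). Taking $k=l$ and using (A.2),

$$a\langle F(H\eta)_l\rangle=m^{-1}\langle\mathcal D_{ll}F\rangle-\langle F\rho_l\rangle,\qquad\rho_l:=(P\Lambda\Delta)_{ll}+\sum_jP_{lj}^2\xi_j.\tag{A.11}$$

Taking $F=x_l(q)z_k(q)$ and summing over $l,k$,

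$$\langle x^\top\Delta z\rangle=-\langle(\Lambda Px)^\top Qz\rangle+\frac2m\sum_j\big\langle(P\partial_jx)_j(Qz)_j+(Px)_j(Q\partial_jz)_j\big\rangle.\tag{A.12}$$

**Step 3: first moments.** Use (A.12) with a constant unit vector $x$ and $z=\Lambda w$. The first term on the right is $O(\sigma^2)$ by (A.9). The second is $\frac2m\sum_j(Px)_jw_j\langle q_j\lambda_j'\rangle=O(1/m)$. So

$$\|\langle\Delta\Lambda\rangle\|\le C\sigma^2,\tag{A.13}$$

and hence $|\langle\rho_l\rangle|\le C\sigma^2$. Now (A.11) with $F=1$, together with $\|H^{-1}\|_\infty\le M$, yields $\omega\le C_0(\omega^2+1/m)$. Consequently

$$\omega\le2C_0/m\qquad\text{or}\qquad\omega\ge1/(2C_0).$$

We exclude the second case by continuity along $(1-s)I+sG$, $0\le s\le1$. These matrices are $M$-regular, since $H_t((1-s)I+sG)=H_{ts^2}(G)$, and $\omega$ is continuous in $s$. At $s=0$, (A.10) reads $\langle\eta_j\rangle=-q_*\langle\lambda_jq_j\rangle$. With $\bar q=\langle q_j\rangle$, concentration and (A.5) give

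$$(\bar q-q_*)+q_*\bar q\,\{U'(\bar q)-U'(q_*)\}=O(m^{-1/2}).$$

The two terms on the left have the same sign, so $\omega=O(m^{-1/2})$ at $s=0$. The first case therefore holds along the whole path.

We now have $\sigma\le Cm^{-1/2}$ and $\langle\lambda_j\rangle=O(1/m)$. By (A.13), and (A.10) with $F=1$,

$$\|\langle\Lambda Q\rangle\|+\|\langle\Delta\rangle\|\le C/m.\tag{A.14}$$

The 1-Lipschitz function $\sqrt{q_j}$ has mean $\sqrt{q_*}+O(1/m)$. Under (A.6), the event $\{\min_jq_j<q_*-b\}$ thus has probability at most $2pe^{-c_1m}$. Since $U\le V$, with equality on $[q_*-b,\infty)$, (A.3) gives

$$1-2pe^{-c_1m}\le\frac{g(\mathbf 1;G)}{k^pZ(G)}\le1.\tag{A.15}$$

**Step 4: second and third moments.** Call a variable *small* if it is $\prec m^{-1/2}$ and has mean $O(1/m)$. By Step 3 and Taylor expansion, $\Delta_{jk}$, $\lambda_j$ and $\lambda_j'-a$ are small. Products of small variables are small, as are linear combinations whose coefficients have bounded $\ell^1$ norm. Multiplication by $Q_{jk}$ or $\lambda_j'$ therefore preserves smallness.

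We first show that $\rho_l\prec1/m$. With $w=Pe_l$, the variable $(P\Lambda\Delta)_{ll}=w^\top\Lambda\Delta e_l$ has mean $O(1/m)$ by (A.13). Its gradient has norm at most

$$\|\Phi\Lambda w\|+\|\phi_l\|\,\|\Lambda w\|+2\Big\{\sum_jq_j(\lambda_j'w_j\Delta_{jl})^2\Big\}^{1/2}\prec m^{-1/2}.$$

The claim follows from (A.7) and $\xi_j\prec1/m$. Equation (A.11) and $\|H^{-1}\|_\infty\le M$ now give the following rule.

> If $F\prec1/m$ and $\max_k|\langle\mathcal D_{kk}F\rangle|\le C/m$, then $\langle\eta_kF\rangle$ and $\langle\lambda_kF\rangle$ are $O(m^{-2})$, uniformly in $k$.

Since $\mathcal D_{kk}q_j=2P_{kj}Q_{kj}$, both $\mathcal D_{kk}\xi_l$ and $\mathcal D_{kk}(\lambda_i\lambda_j)$ are small. So the rule applies to $\xi_l$ and $\lambda_i\lambda_j$. It also applies to $\rho_l$, because

$$\mathcal D_{kk}\rho_l=2\sum_jP_{lj}P_{kj}Q_{kj}\big\{\lambda_j'\Delta_{jl}+P_{lj}(\lambda_j'-a)\big\}+(P\Lambda P)_{lk}Q_{kl}+(P\Lambda Q)_{lk}P_{kl}.$$

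Here the first two terms are small, as $\sum_j|P_{lj}P_{kj}|\le C$, and the third has mean $O(1/m)$ by (A.14). We conclude that

$$|\langle\eta_k\xi_l\rangle|+|\langle\eta_k\rho_l\rangle|+|\langle\lambda_i\lambda_j\lambda_k\rangle|\le Cm^{-2}.\tag{A.16}$$

Taking $F=\eta_k$ in (A.11) now gives $aH\langle\eta\eta^\top\rangle=\frac2mP\circ P+O(m^{-2})$ entrywise. Multiply by $aH^{-1}$, and use (A.2), (A.16) and $\lambda=a\eta+\xi$. The result is

$$\langle\lambda\lambda^\top\rangle=\frac2m(aI-H^{-1})+O(m^{-2})\quad\text{entrywise}.\tag{A.17}$$

**Step 5: a remainder in spectral norm.** We claim that

$$\|\langle\Lambda\Delta\Lambda\rangle\|\le Cm^{-2}.\tag{A.18}$$

The matrix is symmetric, so it suffices to bound its quadratic form at a unit vector $w$. Put $z_2=\Lambda P\Lambda w$ and $\bar w=|w|+|P||w|$, so that $\|\bar w\|\le C$. Then $(P\Lambda w)_j\prec m^{-1/2}\bar w_j$ and $\|z_2\|\prec1/m$. Also

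$$\partial_jz_2=\lambda_j'\{(P\Lambda w)_je_j+w_j\Lambda Pe_j\}.$$

By (A.9), both $\psi^\top\partial_jz_2$ and $\|\Phi\partial_jz_2\|$ are $\prec m^{-1/2}\bar w_j$. Then (A.7) and (A.8) give $\|\Phi z_2\|\prec1/m$.

With $x=\Lambda w$, identity (A.12) becomes

$$\langle w^\top\Lambda\Delta z\rangle=-\langle z_2^\top Qz\rangle+\frac{2q_*}m\langle w^\top\Lambda'Qz\rangle+\frac2m\sum_j\big\langle(P\Lambda w)_j\,\phi_j^\top\Phi\,\partial_jz\big\rangle.\tag{A.19}$$

For $z=z_2$, the preceding bounds make each term on the right $O(m^{-2})$. Thus $\langle w^\top\Lambda\Delta z_2\rangle=O(m^{-2})$.

Now take $z=\Lambda w$ and consider the three terms of (A.19) in turn.

- We have $\langle z_2^\top Q\Lambda w\rangle=\langle w^\top\Lambda\Delta z_2\rangle+\langle w^\top\Lambda P\Lambda P\Lambda w\rangle$. The first summand was just bounded. By (A.16), the second is at most $Cm^{-2}|w|^\top|P|^2|w|$ in absolute value.
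- We have $\langle w^\top\Lambda'Q\Lambda w\rangle=a\,w^\top\langle Q\Lambda\rangle w+\langle w^\top(\Lambda'-aI)Q\Lambda w\rangle$. This is $O(1/m)$ by (A.14) and (A.9).
- The last sum equals $\sum_{j,k}w_jP_{jk}w_k\langle\lambda_kq_j\lambda_j'\rangle$. This is $O(1/m)$, since $\lambda_kq_j\lambda_j'$ is small and $\||P|\|\le M$.

This proves (A.18).

**Step 6: differentiation along the path.** Gaussian interpolation gives

$$\frac d{dt}{\rm E}F(\Phi)=\frac1{2m}\sum_{j,k}\dot P_{jk}\,{\rm E}\big[\nabla_{\phi_j}\!\cdot\nabla_{\phi_k}F\big].$$

Apply this to $F=\exp\{-\frac m2\sum_jU(q_j)\}$, for which $\nabla_{\phi_j}\!\cdot\nabla_{\phi_k}F=m^2\lambda_j\lambda_kQ_{jk}F$ when $j\ne k$. Since $\dot P=\dot G$ has zero diagonal,

$$\frac d{dt}\log Z=\frac m2{\rm tr}\big[\dot G\,\{P\circ\langle\lambda\lambda^\top\rangle+\langle\Lambda\Delta\Lambda\rangle\}\big].$$

For any matrix $A$ we have $\|P\circ A\|\le\||P|\|\max_{j,k}|A_{jk}|$. So (A.17) and (A.18) yield

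$$\frac d{dt}\log Z=-{\rm tr}\{\dot G\,(G\circ H^{-1})\}+O(\|\dot G\|_*/m).$$

The first term on the right is $-\frac12\frac d{dt}\log\det H$. Integrate over $t$ and use (A.15) at both endpoints, with $p\le e^{cm}$ and $c=c_1/3$. ∎

### A.4. Proof of Proposition 2.2

By Theorem 2.1, it suffices to expand (2.3). Write $G=G_0$, $\gamma^2=\gamma\circ\gamma$ and $\varrho=\|\gamma\|_6^3$. Then $\|\gamma\|\le C$, $\|\gamma\|_4^4\le C\varrho$ and $\|\gamma^2\|_\infty\le n^{-1/3}$.

The matrix $B=(G^{-1}+vv^\top)^{-1}=G-\gamma\gamma^\top$ is regular by (P1). By (P2), there are regular matrices $B_t=(B^{-1}+D_{\lambda_t})^{-1}$ with diagonal ${\rm dg}(B)+t\gamma^2$, for $0\le t\le1$. They satisfy $B_1=G_v$, $\lambda_0=0$ and $\dot\lambda_t=-\mu_t$, where $\mu_t=(B_t\circ B_t)^{-1}\gamma^2$. Interpolation between $\ell^1$ and $\ell^\infty$ shows that $\mu$, $\mu_t$ and $\lambda_t$ have $\ell^s$ norms at most $C\|\gamma\|_{2s}^2$. In particular, their entrywise products with $\gamma$ have Euclidean norm $O(\varrho)$.

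Put

$$E_t=B_t-G=-\gamma\gamma^\top-BD_{\lambda_t}B_t,\qquad A_t=B_t\circ B_t-H=(B_t+G)\circ E_t.$$

Then $\mu_t-\mu=-(B_t\circ B_t)^{-1}A_t\mu$. Treating the two parts of $E_t$ separately and using Hölder's inequality for Schatten norms,

$$|(\gamma^2)^\top(\mu_t-\mu)|=|{\rm tr}\{D_{\mu_t}(B_t+G)D_\mu E_t\}|\le C\varrho^2,$$

$$\|\mu_t-\mu\|_1\le C\|D_\mu E_t\|_*\le C\varrho.$$

The function $f(t)=\log\det B_t-{\rm tr}(B^{-1}B_t)$ has derivative $\lambda_t^\top\gamma^2$. Therefore

$$f(1)=\log\det G-p-\log(1+v^\top Gv)-\tfrac12\mu^\top H\mu+O(\varrho^2).$$

Since $G^{-1}-R^{-1}$ is diagonal, $f(1)$ equals the expression in braces in (2.3), up to a term free of $v$.

For the last term of (2.3), note that $A_1=2G\circ E_1+E_1\circ E_1$. The same splitting of $E_1$ shows that $\|A_1\|_F^2$ and ${\rm tr}\{H^{-1}(E_1\circ E_1)\}$ are $O(\|\gamma\|_4^4)$. Hence

$$\log\det(G_v\circ G_v)=\log\det H+2\,{\rm tr}\{(G\circ H^{-1})E_1\}+O(\varrho).$$

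Finally, $\|\lambda_1+\mu\|_1\le C\varrho$, and

$$BD_{\lambda_1}B_1-GD_{\lambda_1}G=-\gamma\gamma^\top D_{\lambda_1}B_1+GD_{\lambda_1}E_1$$

has trace norm $O(\varrho)$. So $\|E_1+\gamma\gamma^\top-GD_\mu G\|_*\le C\varrho$. Substitute these expansions into (2.3) and use $\varrho\le n^{-1}+n\varrho^2$. ∎

### A.5. Proof of Proposition 2.3

For $R=I$, up to a term free of $\beta$,

$$\log L_{\rm rss}(\beta)=\frac n{\|y\|^2}\Big(\beta^\top X^\top y-\frac12\sum_j\beta_j^2\|X_j\|^2\Big).$$

Let $w=\mathbf 1/\sqrt p$. We have $\|y\|^2/n\to1$ in probability and $\|X\|_F^2/p=n+O_p(\sqrt{n/p})$. The variables $(w^\top x_i)y_i$ have a fixed distribution with mean $\sqrt h$ and variance $1+h$. Thus

$$\log\frac{L_{\rm rss}(\beta')}{L_{\rm rss}(\beta)}=\frac1{\sqrt n}\sum_i\big\{(w^\top x_i)y_i-\sqrt h\big\}-\frac12+o_p(1)\ \xrightarrow{d}\ N\sim\mathcal N(-\tfrac12,1+h).$$

If the exact log-likelihood ratio had the same limit, Fatou's lemma would give ${\rm E}e^N\le1$. But ${\rm E}e^N=e^{h/2}>1$. ∎

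### A.6. Proof of Proposition 3.2

The first inequality is Jensen's, since $\Pi_{\rm com}$ is a function of $T$. For the second, we may assume that $n$ is large and that $\sqrt n\,\bar h$ is below a small constant. Condition on $\theta$, so that $\|v\|^2\le C\bar h$. Write $\|Y\|_{\psi_1}=\sup_{s\ge2}s^{-1}({\rm E}|Y|^s)^{1/s}$.

For a fixed unit vector $w$, put $\chi(w)=\{\|Xw\|^2-(u^\top w)^2\}/m-w^\top Rw$. We claim that

$$\Pr(|\chi(w)|>t)\le C\exp\{-cn\min(t,t^2)\}.\tag{A.20}$$

Bernstein's inequality gives this bound without the term $(u^\top w)^2$. Since that term is at most $\|Xw\|^2$, it also gives (A.20) for $t$ above a large constant. For smaller $t$, write $\sqrt\tau y=Xv+z$ with $z\sim\mathcal N(0,I_n)$. The unit vectors along $y$ and $z$ differ by at most $2\|Xv\|/\|z\|$, so

$$(u^\top w)^2\le\|Xw\|^2\,(2\zeta^2+8\|Xv\|^2)/\|z\|^2$$

for a standard normal $\zeta$. Outside an event of probability $Ce^{-cn}$, the right side is at most $C(\zeta^2+\sqrt n)$. This proves (A.20).

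Since $d_j-1=\chi(e_j)$, the event $\mathcal E=\{\|d-\mathbf 1\|_\infty\le\delta\}$ fails with probability at most $Ce^{-cn}$. On $\mathcal E$, apply Proposition 2.5 with $v_0=0$ and $h_0=1/2$. Along its path, the expression in braces in (2.3) has derivative

$$-v^\top G(t)v=-v^\top G_0v+O(\|v\|^4),$$

and the last term of (2.3) has derivative $O(\|v\|^2)$. Let $\xi(\theta)$ be $\log(L_{\rm com}/L_{\rm full})$ minus its value at $\beta=0$, a value that is free of $\tau$. By (2.5), for $v\ne0$,

$$\xi(\theta)=\frac m2\big\{\|v\|^2\chi(v/\|v\|)-v^\top(G_0-R)v\big\}+O(n\bar h^2+\bar h).\tag{A.21}$$

By (P2), $G_0=(R^{-1}+D_\lambda)^{-1}$ with $\|\lambda\|_\infty\le C\delta$. Taking diagonals in $G_0=R-RD_\lambda R+RD_\lambda G_0D_\lambda R$ gives, entrywise,

$$|(R\circ R)\lambda|\le|d-\mathbf 1|+C\delta\,(R\circ R)|\lambda|.$$

Both $R\circ R$ and its inverse have bounded absolute row sums. So $K=\max_j\|\lambda_j1_{\mathcal E}\|_{\psi_1}$ satisfies $K\le Cn^{-1/2}+C\delta K$, and $K\le Cn^{-1/2}$ if $\delta$ was chosen small enough. Since $|v^\top(G_0-R)v|\le C\|v\|\,\|D_\lambda Rv\|$, equations (A.20) and (A.21) give $\|\xi(\theta)1_{\mathcal E}\|_{\psi_1}\le C\sqrt n\,\bar h$. Expanding the exponential,

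$${\rm E}\,1_{\mathcal E}\,|e^{\xi(\theta)}-1|\le C\sqrt n\,\bar h.$$

On $\mathcal E$, the measure $\Pi_{\rm com}$ is proportional to $e^\xi\,\Pi(\cdot\mid X,y)$. Their total variation distance is therefore at most $\int|e^\xi-1|\,d\Pi(\cdot\mid X,y)$. Averaging over the joint law of $(\theta,X,y)$ and adding $\Pr(\mathcal E^c)$ completes the proof. ∎

## References

Aida S, Stroock D. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. Math Res Lett. 1994; 1:75–86.

Bakry D, Émery M. Diffusions hypercontractives. Séminaire de Probabilités XIX. Springer; 1985. p. 177–206.

Bauerschmidt R, Bodineau T. A very simple proof of the LSI for high temperature spin systems. J Funct Anal. 2019; 276:2582–2588.

Daniels HE. Saddlepoint approximations in statistics. Ann Math Statist. 1954; 25:631–650.

Dempster AP. Covariance selection. Biometrics. 1972; 28:157–175.

Frostig T, Heller R. Inferring on joint associations from marginal associations and a reference sample. 2022. arXiv:2212.01809.

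Goodman J. Asymptotic accuracy of the saddlepoint approximation for maximum likelihood estimation. Ann Statist. 2022; 50. arXiv:2005.11028.

Guionnet A, Maurel-Segala E. Second order asymptotics for matrix models. Ann Probab. 2007; 35:2160–2212.

Jiang J, Jiang W, Paul D, Zhang Y, Zhao H. High-dimensional asymptotic behavior of inference based on GWAS summary statistic. Statist Sinica. 2023; 33:1555–1576.

Katsevich A. Saddlepoint approximation and central limit theorem for densities in high dimensions. 2025. arXiv:2510.21545.

Katsevich A, Katsevich A. High-dimensional Laplace asymptotics up to the concentration threshold. 2026. arXiv:2602.23151.

Kupiainen AJ. On the $1/n$ expansion. Comm Math Phys. 1980; 73:273–294.

Royen T. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. Far East J Theor Stat. 2014; 48:139–145.

Tang Y, Reid N. Laplace and saddlepoint approximations in high dimensions. 2021. arXiv:2107.10885.

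Watson GN. A Treatise on the Theory of Bessel Functions. 2nd ed. Cambridge Univ. Press; 1944.

Xue F, Zhao B. High-dimensional statistical inference for linkage disequilibrium score regression and its cross-ancestry extensions. 2023. arXiv:2306.15779.

Zhu X, Stephens M. Bayesian large-scale multiple regression with summary statistics from genome-wide association studies. Ann Appl Stat. 2017; 11:1561–1592.

Zou Y, Carbonetto P, Wang G, Stephens M. Fine-mapping from summary data with the "Sum of Single Effects" model. PLoS Genet. 2022; 18:e1010299.
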